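# A Critical Noise Level for Data-Driven Inverses and Disturbance Observers of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the data-driven $L$-delay inverse of Eun, Lee and Shim, and their disturbance observer, when the recorded outputs are noisy and the Hankel equation is solved by the pseudoinverse. With exact data, both are unstable for every non-minimum-phase plant. We show that noise can stabilize them and find how much is needed. The plant is stable, left invertible and possibly multivariable. The recorded input and the noise are independent stationary Gaussian processes with positive definite rational spectra.

Suppose that no zero lies on the unit circle, the noise level is small, and the windows and the record are long enough. Then, with high probability, both schemes are stable for noise above, and unstable for noise below, constant multiples of $L^{\mu-1}\rho^{-L}$. Here $\rho$ is the least modulus of an unstable zero and $\mu$ is the largest partial multiplicity at that modulus. The sharp constant is found when a single simple zero has modulus $\rho$. At any fixed positive noise level, with zeros on the circle allowed, some choice of windows stabilizes the observer for long records if and only if the DC gain has full column rank.

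## I. Introduction

The fundamental lemma [2] lets Hankel matrices of recorded data stand in for a linear model. Eun, Lee and Shim [1] used it to recover the input of a plant from its output with a delay of $L$ steps, and placed this inverse in a feedback loop to obtain a disturbance observer. Their data are exact, and their recursion feeds on its own past estimates. As a result, each plant zero outside the unit circle is an unstable pole of the inverse and of the loop, however large $L$ is. We ask: *can noise in the recorded data stabilize this observer, and how much noise does it take?*

For stable plants without zeros on the unit circle, Gaussian data, and sufficiently long windows and records, a noise level exponentially small in $L$ is enough, and a much smaller one is not. Improving the sensor used in the experiment can therefore destabilize a working observer. For small noise, the transition is governed by one explicit matrix, whose eigenvalues move from the unstable zeros to their mirror images.

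Earlier stability results for these recursions concern exact inversion. Shi, Lian and Jones [3] search for a stable recursion by matrix inequalities. Lee et al. [4] prove that the pseudoinverse makes non-minimal modes stable, and retain this under small noise by truncating singular values. Breukelman et al. [5] give a multivariable estimator from exact data that is stable if and only if all invariant zeros are stable. Pedari et al. [6] use the inverse for control, and leave noisy data and non-minimum-phase plants open.

Several of our ingredients are classical. Delayed least-squares inverses are used in adaptive inverse control [7], and mirror images of unstable roots appear in infinite-order ARX models [8]. For an infinite record, our regression is that of the mean-square decision feedback equalizer, for which there are infinite-window formulas [9] and finite-window algorithms [10], [11]. To our knowledge, the threshold, the accompanying law for the poles, and their validity for finite records and for the closed loop are new.

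Section II recalls the inverse and fixes notation for zeros. Section III proves the threshold, Section IV treats the observer, and Section V concludes.

## II. Review of Data-Based Inversion and Plant Zeros

Write $\lambda=z^{-1}$. A real matrix sequence $(f_j)$ is identified with $f(\lambda)=\sum_j f_j\lambda^j$ and acts on a signal by $(fy)(k)=\sum_j f_jy(k-j)$. Set
$$f^*(\lambda)=f(1/\lambda)^T,\quad \langle f,g\rangle=\sum_j f_jg_j^T,\quad \|f\|_2^2=\operatorname{tr}\langle f,f\rangle,\quad \|f\|_1=\sum_j\|f_j\|.$$
Let $H^2$ be the space of square-summable row sequences supported in $[0,\infty)$. The truncations $P_{\ge k}$ and $P_{\le k}$ retain the indicated coefficients. A square rational matrix is *outer* if neither it nor its inverse has a pole in $|\lambda|\le1$.

Throughout, the plant
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k)$$
has $n$ states, $m$ inputs and $p$ outputs, and $A$ is Schur stable. Its transfer matrix $G(\lambda)=D+\lambda C(I-\lambda A)^{-1}B$ has normal rank $m$, which is equivalent to invertibility with some delay [12]. It is *non-minimum-phase* if $G(1/z_0)$ loses rank for some $|z_0|>1$. Such a $z_0$ is an *unstable zero*.

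The recorded data are stationary and satisfy
$$y^d=Gu^d+\sigma v,\qquad \sigma>0.$$
Here $u^d$ and $v$ are independent zero-mean Gaussian processes. Their spectral densities $\Phi_u,\Phi_v$ are rational, and are finite and positive definite on the unit circle.

Fix $T_p,L\ge1$. For $N$ consecutive times $t$, let $U_f$ have columns $u^d(t)$, and let $\mathcal H=\operatorname{col}(U_p,Y_p,Y_{f_L})$ have columns $\operatorname{col}(u^d_{[t-T_p,t-1]},y^d_{[t-T_p,t+L]})$. Algorithm 2 of [1], with the minimum-norm solution of its linear equation as in [6], estimates $u(k-L)$ by
$$\hat u(k)=U_f\mathcal H^\dagger\operatorname{col}\big(\hat u_{[k-T_p,k-1]},\,y_{[k-T_p-L,k]}\big).\tag{1}$$

**Definition 1.** A pair $(a,b)$ of sizes $m\times m$ and $m\times p$ is *admissible* if $a=I+\sum_{j=1}^{T_p}a_j\lambda^j$ and $b=\sum_{j=-L}^{T_p}b_j\lambda^j$. Its *scaled error* is $e=(a-bG)/\sigma$.

Recursion (1) reads $\hat a\hat u=\lambda^L\hat by$, where $(\hat a,\hat b)$ minimizes $\sum_t\|(au^d-by^d)(t)\|^2$ over admissible pairs. Its nonzero poles are the reciprocals of the zeros of $\det\hat a$. It is therefore stable if and only if $\det\hat a\ne0$ on $|\lambda|\le1$. With exact data satisfying the hypotheses of [1], we have $\hat a=\hat bG$, so every unstable zero is a pole.

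*From here through Theorem 3, $G$ has full column rank on the unit circle.*

Let $q=\det(I-\lambda A)$, so that $q$ and $qG$ are polynomial of degree at most $n$. Row reduction gives a unimodular polynomial matrix $V=\operatorname{col}(V_1,V_2)$ with
$$VG=\operatorname{col}(G_1,0),$$
where $G_1$ is square and invertible on the circle.

By the Smith form of $qG_1$, the subspace $H^2G=H^2G_1$ is closed and has finite codimension $\nu$ in $H^2$. Coordinates on the quotient give a bounded surjection $\ell:H^2\to\mathbb R^{1\times\nu}$ and a matrix $Z$ such that
$$\ker\ell=H^2G,\qquad \ell(\lambda f)=\ell(f)Z,\qquad \ell(f)=\sum_{j\ge0}f_j\Xi Z^j.\tag{2}$$
We apply $\ell$ to matrices row by row, and $\Xi=\ell(I)$. The pair $(\Xi,Z)$ is observable because $\ell$ is onto. The eigenvalues of $Z$ are the zeros of $G$ in $|\lambda|<1$, and its Jordan block sizes are their partial multiplicities. We choose $Z=\operatorname{diag}(Z_1,Z_0)$ with $Z_1$ invertible and $Z_0$ nilpotent.

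Take outer spectral factors with $\Psi_u^*\Psi_u=\Phi_u^{-1}$ and $\Psi_v^*\Psi_v=G^*\Phi_v^{-1}G$. For $i\in\{u,v\}$, put
$$\Gamma_i=\ell(\Psi_i),\qquad \kappa_i=(I-\lambda Z^T)^{-1}\Gamma_i^T,\qquad W_i=\langle\kappa_i,\kappa_i\rangle.$$
Since $\ell(h\Psi_i)=\sum_jh_j\Gamma_iZ^j$ and $\ell$ is onto,
$$\ell(f)=\langle f\Psi_i^{-1},\kappa_i\rangle,\qquad W_i=Z^TW_iZ+\Gamma_i^T\Gamma_i\succ0.\tag{3}$$

## III. Data-Based Inverse from Noisy Data

We write $X\lesssim Y$ if $X\le cY$ for a constant depending only on the plant, $\Phi_u$ and $\Phi_v$. The number $r\in(0,1)$ depends on the same objects and may be increased finitely many times. Put $\epsilon=\sigma+r^{T_p}+r^L$.

Let $L$ be large enough that $Z_0^L=0$, and define
$$K=\sigma^{-2}Z^LW_u^{-1}(Z^L)^T,\qquad M=(I+KW_v)^{-1}K,\qquad F=(I-\Gamma_v^T\Gamma_vM)^{-1}Z^T.\tag{4}$$
We will show that $F$ decides stability.

Let $\bar W$ and $\bar\Gamma$ be the blocks of $W_v$ and $\Gamma_v$ belonging to $Z_1$. Since $K=\operatorname{diag}(K_1,0)$ with $K_1\succ0$, we have $M=\operatorname{diag}((K_1^{-1}+\bar W)^{-1},0)$. Thus $0\preceq M\preceq K$, and $M$ lies in the compact set
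$$\mathcal M=\{\operatorname{diag}(M_1,0):0\preceq M_1\preceq \bar W^{-1}\}.$$
Moreover, $\bar W-\bar\Gamma^T\bar\Gamma=Z_1^T\bar WZ_1\succ0$, so $\Gamma_vM\Gamma_v^T\prec I$ on $\mathcal M$. Hence $F$ and
$$\alpha=\Psi_v(0)^{-1}(I-\Gamma_vM\Gamma_v^T)^{-1},\qquad \beta=\alpha\Gamma_vM,\qquad h=\alpha-\beta\kappa_v,\qquad a_M=h\Psi_v$$
are continuous functions of $M\in\mathcal M$, the last two in the norm $\|\cdot\|_1$. We have $a_M(0)=I$, and the identity $\det(I-XY)=\det(I-YX)$ gives
$$\det a_M(\lambda)=\frac{\det\Psi_v(\lambda)}{\det\Psi_v(0)}\,\frac{\det(I-\lambda F)}{\det(I-\lambda Z)}.\tag{5}$$

We first treat an infinite record. On pairs $\varphi=(e,b)$, define
$$[\varphi,\varphi']=\operatorname{tr}\langle e\Phi_u,e'\rangle+\operatorname{tr}\langle b\Phi_v,b'\rangle,\qquad |\varphi|^2=[\varphi,\varphi].$$
This norm is equivalent to $\|\cdot\|_2$. Because $au^d-by^d=\sigma(eu^d-bv)$, the mean-square residual is $\sigma^2|\varphi|^2$. In Lemmas 1–3, $(a,b)$ is the admissible pair that minimizes it, $e$ is its scaled error, and $\varphi=(e,b)$.

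**Lemma 1.** *For sufficiently small $\epsilon$, we have $|\varphi|\lesssim1$ and $\|a-a_M\|_2\lesssim\epsilon$.*

*Proof.* We construct a pair that is nearly admissible and nearly satisfies the normal equations.

By (3), $\Lambda:=\ell(a_M)=\alpha\Gamma_v(I-MW_v)$. Since $(I-MW_v)K=M$, we have $\Lambda K=\beta$. Define
$$\theta=\sigma^{-1}\Lambda Z^LW_u^{-1},\qquad e^\circ=\lambda^{-L}\theta\kappa_u\Psi_u,\qquad b^\circ=h(\Psi_v^*)^{-1}G^*\Phi_v^{-1}.$$
The matrix $\theta W_u\theta^T=\beta\Lambda^T$ is bounded on $\mathcal M$. Therefore $\theta$ is bounded, and for every $\sigma>0$,
$$\|\ell(a_M)Z^L\|\lesssim\sigma.\tag{6}$$
It follows that $\|e^\circ_j\|\lesssim r^{|j+L|}$ and $\|b^\circ_j\|\lesssim r^{|j|}$. Also $b^\circ G=a_M$.

By (3), $\ell(\lambda^Le^\circ)=\theta W_u$, so $\ell(\lambda^L(a_M-\sigma e^\circ))=0$. Thus $(a_M-\sigma e^\circ)G_1^{-1}$ is supported in $[-L,\infty)$. Write $b^\circ V^{-1}=[a_MG_1^{-1},\ b_\perp]$ and set
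$$b'=[(a_M-\sigma e^\circ)G_1^{-1},\ P_{\ge-L}b_\perp]\,V.$$
Then $b'$ is supported in $[-L,\infty)$, $b'G+\sigma e^\circ=a_M$, and $\|b'-b^\circ\|_2\lesssim\sigma+r^L$.

Now truncate at the other end:
$$\tilde b=q\,P_{\le T_p-n}(b'/q),\qquad \tilde e=P_{\le T_p}e^\circ,\qquad \tilde a=\tilde bG+\sigma\tilde e.$$
Both $\tilde b$ and $\tilde a$ vanish beyond index $T_p$, and $\tilde a-a_M$ is supported in $(T_p-n,\infty)$. Hence $(\tilde a,\tilde b)$ is admissible once $T_p\ge n$. The pairs $\tilde\varphi=(\tilde e,\tilde b)$ and $\varphi^\circ=(e^\circ,b^\circ)$ satisfy $|\tilde\varphi-\varphi^\circ|\lesssim\epsilon$.

Let $\psi=\tilde\varphi-\varphi=(\bar e,\bar b)$. Then $\bar a=\sigma\bar e+\bar bG$ is supported in $[1,T_p]$, and (2) gives $\sigma\ell(\lambda^L\bar e)=\ell(\bar a)Z^L$. Using (3),
$$\langle\bar e\Phi_u,e^\circ\rangle=\ell(\lambda^L\bar e)\theta^T=\ell(\bar a)K\Lambda^T=\ell(\bar a)\beta^T.$$
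Since $\bar a\Psi_v^{-1}$ has no constant term,
$$\langle\bar b\Phi_v,b^\circ\rangle=\langle(\bar a-\sigma\bar e)\Psi_v^{-1},h\rangle=-\ell(\bar a)\beta^T-\sigma\langle\bar e\Psi_v^{-1},h\rangle.$$
The terms $\ell(\bar a)\beta^T$ cancel, so $[\psi,\varphi^\circ]\lesssim\sigma|\psi|$. Optimality gives $[\psi,\varphi]=0$, whence
$$|\psi|^2=[\psi,\varphi^\circ]+[\psi,\tilde\varphi-\varphi^\circ]\lesssim\epsilon|\psi|.$$
Thus $|\varphi-\varphi^\circ|\lesssim\epsilon$. Both claims follow, because $a-a_M=(b-b^\circ)G+\sigma e$. ∎

To locate poles we need a stronger norm, with bounds independent of the window lengths.

**Lemma 2.** *For sufficiently small $\epsilon$, we have $\|e\|_1+\|b\|_1\lesssim1$ and $\|a-a_M\|_1\lesssim\sqrt\epsilon$.*

*Proof.* Suppose that $S$ and $S^{-1}$ are analytic and bounded on a fixed annulus around the circle, and that $fS$ vanishes on an interval $J$ of indices. Expanding $f=(fS)S^{-1}$ gives
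$$\|f_j\|\lesssim\|f\|_2\,r^{\operatorname{dist}(j,\mathbb Z\setminus J)}.\tag{7}$$

Varying $a$ and $b$ gives the normal equations
$$e\Phi_u=0\ \text{ on }[1,T_p],\qquad e\Phi_uG^*=\sigma b\Phi_v\ \text{ on }[-L,T_p].$$
Let $s$ bound the degrees of $qV$ and $qG_1$, assume $T_p>s$, and put $b^{(i)}=b\Phi_v(qV_i)^*$. Multiplying the second equation by $(qV)^*$ gives
$$e\Phi_u(qG_1)^*=\sigma b^{(1)},\qquad b^{(2)}=0\qquad\text{on }[-L,T_p-s].$$
Together with the first equation and admissibility, this shows that the following sequences vanish:

- $\big(e\Phi_u,\ b^{(1)},\ b^{(2)}\big)$ on $[1,T_p-s]$;
- $\big(e\Phi_u(qG_1)^*-\sigma b^{(1)},\ \sigma e+bG,\ b^{(2)}\big)$ on $[-L,-1]$;
- $(qe,\ b)$ on $(T_p+n,\infty)$.

Each has the form $(e,b)S$ with $S$ square and rational. In the first and third cases, $S$ is independent of $\sigma$ and invertible on the circle.

In the second case, $S$ is affine in $\sigma$. At $\sigma=0$ it is block diagonal, with blocks $\Phi_u(qG_1)^*$ and $[G,\ \Phi_v(qV_2)^*]$. Both are invertible on the circle. For the latter, a row annihilating $G$ has the form $\xi V_2$, and $\xi V_2\Phi_vV_2^*=0$ forces $\xi=0$. Hence (7) applies uniformly for small $\sigma$.

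Since $e$ and $b$ vanish below index $-L$, Lemma 1 and (7) yield
$$\|e_j\|+\|b_j\|\lesssim r^{|j+L|}+r^{|j|}+r^{|j-T_p|}.\tag{8}$$
This proves the first claim. The coefficients of $a-a_M=\sigma e+bG-a_M$ obey a bound of the same form. The indices within $1/\epsilon$ of $\{-L,0,T_p\}$ contribute $O(\sqrt\epsilon)$ to $\|a-a_M\|_1$, by Cauchy–Schwarz and Lemma 1. The remaining indices contribute $O(r^{1/\epsilon})$. ∎

The record length needed to approach this limit does not depend on $\sigma$, even when $\mathcal H$ becomes ill-conditioned. Let $w=T_p+L$, and let $\hat e$ be the scaled error of $(\hat a,\hat b)$.

**Lemma 3.** *There is a constant $c$ such that, for sufficiently small $\epsilon$ and all $t,\delta\in(0,1)$, the condition $N\ge ct^{-2}w^2(w+\log(1/\delta))$ implies*
$$\|\hat e-e\|_1+\|\hat b-b\|_1\le t$$
*with probability at least $1-\delta$.*

*Proof.* Let $\mathcal V$ be the space of row pairs $\psi=(e',b')$ with $e'=(a'-b'G)/\sigma$, where $a'$ is supported in $[0,T_p]$ and $b'$ in $[-L,T_p]$. Its dimension is $O(w)$. Both $qe'$ and $b'$ are supported in $[-L,T_p+n]$, so
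$$\|\psi\|_1\lesssim\sqrt w\,|\psi|.\tag{9}$$

Let $Q(\psi,\psi)$ be the mean square of $e'u^d-b'v$ over the $N$ recorded times, and extend $Q$ to a symmetric bilinear form. If $|\psi|=1$, this scalar process has variance one and, by (9), spectral density $O(w)$. The covariance matrix $\Sigma$ of its $N$ samples therefore has trace $N$, norm $O(w)$ and squared Frobenius norm $O(wN)$.

For a standard Gaussian vector $g$, the Hanson–Wright inequality [13] states that
$$\Pr\big(|g^T\Sigma g-\operatorname{tr}\Sigma|>x\big)\le2\exp\big(-c_0\min\{x^2/\|\Sigma\|_F^2,\ x/\|\Sigma\|\}\big)$$
with an absolute constant $c_0>0$. Take $x=N\tau$ with $\tau\le1/4$, and use a $1/4$-net of the unit sphere of $\mathcal V$ with at most $9^{\dim\mathcal V}$ points. If $N$ exceeds a sufficiently large multiple of $\tau^{-2}w(w+\log(1/\delta))$, then with probability at least $1-\delta$,
$$\big|Q(\psi,\psi')-[\psi,\psi']\big|\le2\tau|\psi||\psi'|\qquad\text{for all }\psi,\psi'\in\mathcal V.$$

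Let $\varphi_i$ be a row of $\varphi$, and $\varphi_i+\psi$ the corresponding row of $(\hat e,\hat b)$. The two optimality conditions are $[\varphi_i,\psi]=0$ and $Q(\varphi_i+\psi,\psi)=0$. Hence
$$\tfrac12|\psi|^2\le Q(\psi,\psi)=[\varphi_i,\psi]-Q(\varphi_i,\psi)\le2\tau|\varphi_i||\psi|.$$
By Lemma 1 and (9), $\|\psi\|_1\lesssim\tau\sqrt w$. Choose $\tau$ to be a small multiple of $t/\sqrt w$. ∎

We can now locate the unstable poles. Write $\operatorname{spr}$ for spectral radius. For a constant $c$ and $\delta\in(0,1)$, consider the conditions
$$0<\sigma\le1/c,\qquad \min(T_p,L)\ge c,\qquad N\ge c\,w^2\big(w+\log(1/\delta)\big).\tag{10}$$
They impose no relation among $\sigma$, $T_p$ and $L$.

**Theorem 1.** *Let $G$ have no zero on the unit circle, and let $0<\eta<1$. There is a constant $c$, depending only on $\eta$, the plant and the spectra, such that under (10) the following hold with probability at least $1-\delta$.*

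1. *If $\operatorname{spr}F\le1-\eta$, then (1) is stable, and its transfer matrix $\hat G=\lambda^L\hat a^{-1}\hat b$ satisfies $\|\hat GG-\lambda^LI\|_\infty\le c\sigma$.*
2. *If $\operatorname{spr}F\ge1+\eta$, then (1) is unstable.*
3. *If no eigenvalue of $F$ has modulus in $(1-\eta,1+\eta)$, then the poles of (1) in $|z|\ge1$ can be matched, with multiplicity and within distance $\eta$, to the eigenvalues of $F$ in $|z|\ge1$.*

*Proof.* Let $M_k\in\mathcal M$, and let $f^{(k)}$ be causal with $\|f^{(k)}-a_{M_k}\|_1\to0$. Along a subsequence, $M_k\to M$. Then $F(M_k)\to F(M)$, and $f^{(k)}\to a_M$ uniformly on the closed disc. By (5), the zeros of $\det a_M$ in that disc are the reciprocals of the eigenvalues of $F(M)$ in $|z|\ge1$, with multiplicity.

Each of the three spectral hypotheses passes from $F(M_k)$ to $F(M)$. Under the first, $(f^{(k)})^{-1}$ is eventually uniformly bounded on the disc. Under the second, Hurwitz's theorem eventually gives a zero of $\det f^{(k)}$ in the open disc. Under the third, $\det a_M$ has no zero on the circle, and Hurwitz's theorem gives the matching.

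Arguing by contradiction, we obtain $\eta'>0$ such that these conclusions hold, with $\|f^{-1}\|_\infty\le1/\eta'$ in the first case, for every $M\in\mathcal M$ and every causal $f$ with
$$\|f-a_M\|_1\le\eta'.\tag{11}$$
For large $c$, Lemmas 2 and 3 give, with probability at least $1-\delta$,
$$\|\hat a-a_M\|_1\le\eta'/2,\qquad \|\hat e\|_1\lesssim1.\tag{12}$$
Take $f=\hat a$, and note that $\hat GG-\lambda^LI=-\sigma\hat a^{-1}\lambda^L\hat e$. ∎

For a non-minimum-phase plant, let $\rho>1$ be the least modulus of an unstable zero, and let $\mu$ be the largest partial multiplicity among zeros of that modulus. By the Jordan form, $\|Z^L\|$ has order $L^{\mu-1}\rho^{-L}$. The next theorem is our main result.

**Theorem 2.** *Let $G$ be non-minimum-phase with no zero on the unit circle.*

1. *There are positive constants $c,c_1,c_2$ such that under (10), with probability at least $1-\delta$, recursion (1) is*
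$$\text{unstable if }\ \sigma\le c_1L^{\mu-1}\rho^{-L},\qquad \text{stable if }\ \sigma\ge c_2L^{\mu-1}\rho^{-L}.$$
2. *Suppose that only one zero $z_0$ has modulus $\rho$, and that it is simple. Let $x_0,\xi_0$ be right and left eigenvectors of $Z$ for $1/z_0$, with $\xi_0^Tx_0=1$, and put*
$$\sigma_c=\sqrt{(x_0^TW_vx_0)(\xi_0^TW_u^{-1}\xi_0)}\;\rho^{-L-1/2}.\tag{13}$$
*For every $\eta\in(0,1)$ there is $c$ such that under (10), with probability at least $1-\delta$, recursion (1) is unstable if $\sigma\le(1-\eta)\sigma_c$ and stable if $\sigma\ge(1+\eta)\sigma_c$.*

*In both stable cases, $\|\hat GG-\lambda^LI\|_\infty\le c\sigma$.*

*Proof.* 1) We have $\|M\|\le\|K\|\lesssim\|Z^L\|^2/\sigma^2$, and $F(0)=Z^T$ has spectral radius $1/\rho$. For large $c_2$, the first case of Theorem 1 therefore applies.

For instability, it suffices to show that $\operatorname{spr}F\ge(1+\rho)/2$ whenever $\sigma/\|Z^L\|$ is small enough. Otherwise, there is a sequence violating this bound along which
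$$\sigma/\|Z^L\|\to0,\qquad M\to M_\infty,\qquad Z^L/\|Z^L\|\to\Pi\ne0.$$
By (6), $\ell(a_{M_\infty})\Pi=0$. The matrix $\Pi$ commutes with $Z$, and its range lies in the block of $Z_1$. Its complexified range thus contains an eigenvector $x$ of $Z$ with eigenvalue $\lambda_0$, where $0<|\lambda_0|\le1/\rho$. By (2),
$$0=\ell(a_{M_\infty})x=a_{M_\infty}(\lambda_0)\,\Xi x,$$
and $\Xi x\ne0$ by observability. By (5), $1/\lambda_0$ is an eigenvalue of $F(M_\infty)$. This contradicts the continuity of the spectral radius.

2) By part 1, we may restrict $\sigma/\sigma_c$ to a compact subset of $(0,\infty)$. Put $t=\rho\sigma_c^2/\sigma^2$. The zero $z_0$ is real and $z_0^LZ^L\to x_0\xi_0^T$. Hence, uniformly in this range as $L\to\infty$,
$$K=\frac{t\,x_0x_0^T}{x_0^TW_vx_0}+o(1),\qquad M=\frac{t}{1+t}\,\frac{x_0x_0^T}{x_0^TW_vx_0}+o(1).$$
Drop the $o(1)$ terms. Then $F^T=Z(I-M\Gamma_v^T\Gamma_v)^{-1}$ agrees with $Z$ modulo the span of $x_0$, and has $x_0$ as an eigenvector. Since (3) gives $\|\Gamma_vx_0\|^2=(1-\rho^{-2})x_0^TW_vx_0$, the corresponding eigenvalue is
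$$z(\sigma)=\frac{1+t}{z_0(1+t\rho^{-2})}=\operatorname{sgn}(z_0)\,\frac{\rho\sigma_c^2+\sigma^2}{\sigma_c^2+\rho\sigma^2}.\tag{14}$$
Its modulus decreases strictly in $\sigma$ and equals one at $\sigma_c$. The other eigenvalues are eigenvalues of $Z$, so they have modulus at most $1/\rho$. Continuity of the spectrum and Theorem 1 complete the proof. ∎

The threshold has a simple meaning. By (2) and observability, $\|Z^L\|$ is comparable to the $H^2$ distance from $\lambda^LI$ to $H^2G$, which is the least error of any stable $L$-delay inverse. Least squares thus selects a stable inverse once that error is hidden by the noise. With $T_p$ fixed and $L$ a suitable multiple of $\log(1/\sigma)$, stabilization at fixed confidence takes $O(\log^3(1/\sigma))$ samples. An exact record can be made usable by adding artificial noise to it.

**Example 1.** Let $G=\lambda(1-2\lambda)$ and $\Phi_u=\Phi_v=1$. We may take $\ell(f)=(f(1/2),f(0))$, $Z=\operatorname{diag}(1/2,0)$, $\Psi_u=1$ and $\Psi_v=2-\lambda$. Both quadratic forms in (13) equal $3$, so $\sigma_c=3\cdot2^{-L-1/2}$.

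For an infinite record this can be checked independently. The only past input that enters the regression of $u(0)$ is $u(-1)$. Its coefficient is found by minimizing $\sum_{k=0}^{L-1}[(u(k)-2u(k-1))^2+\sigma^2u(k)^2]$. The resulting pole is $2/(1+Q_L)$, where
$$Q_1=\sigma^2,\qquad Q_{j+1}=\sigma^2+\frac{4Q_j}{1+Q_j}.$$
For $L=10$, the two calculations give:

| $\sigma$ | Pole from the recursion | Formula (14) |
|---|---|---|
| $0.001$ | $1.523$ | $1.523$ |
| $\sigma_c\approx0.00207$ | $1.000$ | $1.000$ |
| $0.004$ | $0.677$ | $0.677$ |

**Example 2.** The lower bound on $L$ in Theorem 1 cannot be replaced by the inherent delay. Take $G=\operatorname{col}(\lambda-3\lambda^2,\lambda^2)$ with identity spectra. This plant has no finite zeros, and $[1,\ 3]$ is an exact static $1$-delay inverse. For $L=1$, however, the infinite-record regression estimates $u(0)$ by $(y_1(1)+3u(-1))/(1+\sigma^2)$. Its pole $3/(1+\sigma^2)$ is unstable for arbitrarily small noise, although $F=0$.

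## IV. Application to Disturbance Observer

Let $u_0$ be the command and $d$ the input disturbance. The observer of [1] closes the loop by
$$u=\Delta+d,\qquad \Delta=u_0-\hat d,\qquad \hat d=\hat u-\lambda^L\Delta,$$
with $\hat u$ given by (1). Eliminating the state by a Schur complement shows that the characteristic determinant of the interconnection is $q\det\chi$, where
$$\chi=(1-\lambda^L)\hat a+\lambda^L\hat bG=\hat a-\sigma\lambda^L\hat e.\tag{15}$$
The loop is therefore well posed and internally exponentially stable, or *stable* for short, if and only if $\det\chi\ne0$ on $|\lambda|\le1$. In that case,
$$y=G\chi^{-1}\hat a\,\big[u_0+(1-\lambda^L)d\big]$$
up to decaying transients. Constant and $L$-periodic disturbances are thus rejected exactly in steady state.

**Theorem 3.** *Under their respective hypotheses, the statements of Theorems 1 and 2 on stability and poles also hold for the closed loop. In the stable cases, its transfer relation is*
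$$y=G(I+R)\big[u_0+(1-\lambda^L)d\big],\qquad \|R\|_\infty\le c\sigma.$$

*Proof.* The function $\chi$ is causal. By (12) and (15), it satisfies (11) when $c$ is large. Apply the proof of Theorem 1 with $f=\chi$. Theorem 2 used only Theorem 1 and properties of $F$, so it carries over as well. Finally, $R=\chi^{-1}\hat a-I=\sigma\chi^{-1}\lambda^L\hat e$. ∎

The relation with $R=0$ is the one derived in [1]. For a non-minimum-phase plant, exact data attain it through an unstable cancellation. Data just above the threshold attain it up to an error exponentially small in $L$, with internal stability.

We now allow any noise level and zeros on the unit circle. With $s_{\min}$ the least singular value, define
$$\gamma_L=\min_{\omega^L=1}s_{\min}(G(\omega)).$$
The condition $\gamma_L>0$ is the usual nonresonance condition of repetitive control, and a condition of this kind also governs periodic input reconstruction [15]. The next proof uses the zero-phase idea of [14]. Here the regression supplies the required filter by itself.

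**Theorem 4.** *Fix any $\sigma>0$, and allow zeros on the unit circle.*

1. *If $\gamma_L=0$, the loop is not stable for any record.*
2. *There are $c>0$ and $r\in(0,1)$, depending on $\sigma$, the plant and the spectra, with the following property. If $\gamma_L\ge c\,r^{\min(T_p,L)}$, then almost surely the loop is stable for all sufficiently large $N$.*
3. *Windows $(T_p,L)$ for which the conclusion of part 2 holds exist if and only if $G(1)$ has full column rank.*

*Proof.* 1) If $\omega^L=1$ and $G(\omega)$ loses rank, then $\chi(\omega)=\hat b(\omega)G(\omega)$ is singular.

2) Constants may now depend on $\sigma$. Put
$$\Phi_y=G\Phi_uG^*+\sigma^2\Phi_v,\qquad S=\Phi_uG^*\Phi_y^{-1},\qquad E=I-SG.$$
The process $u^d-Sy^d$ is uncorrelated with $y^d$ and has spectral density
$$\Omega=E\Phi_u=(\Phi_u^{-1}+\sigma^{-2}G^*\Phi_v^{-1}G)^{-1}\succ0.$$
As in [9], let $a^\circ$ be outer, with $a^\circ(0)=I$ and $a^\circ\Omega(a^\circ)^*=\Omega_0$ constant, and put $b^\circ=a^\circ S$. Since $a^\circ\Omega$ is supported in $(-\infty,0]$, the mean-square residual of an admissible pair equals
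$$\operatorname{tr}\Omega_0+\operatorname{tr}\langle(a-a^\circ)\Omega,a-a^\circ\rangle+\operatorname{tr}\langle(b-aS)\Phi_y,b-aS\rangle.$$
Its excess over $\operatorname{tr}\Omega_0$ is comparable to $\|a-a^\circ\|_2^2+\|b-b^\circ\|_2^2$. Comparison with the truncation of $(a^\circ,b^\circ)$ shows that the minimizer $(a,b)$ lies within $O(r^k)$ of $(a^\circ,b^\circ)$ in $\|\cdot\|_2$, where $k=\min(T_p,L)$.

Let $\Phi\succ0$ be the joint spectral density of $(u^d,y^d)$. By the normal equations, $(a,-b)\Phi$ vanishes on $[1,T_p]$, and $(a,\ a\Phi_uG^*-b\Phi_y)$ vanishes on $[-L,-1]$. Thus (7) gives a bound of the form (8) for $(a,b)$. The last step of Lemma 2 then yields
$$\|a-a^\circ\|_1+\|b-b^\circ\|_1\lesssim r^{k/2}.$$
On the circle, $\chi_\infty=(1-\lambda^L)a+\lambda^LbG$ is therefore within $O(r^{k/2})$ of $\chi^\circ=a^\circ(I-\lambda^LE)$.

For $|\lambda|=1$, the matrix $\Phi_u^{-1/2}E\Phi_u^{1/2}$ is Hermitian. Each of its eigenvalues $\vartheta$ lies in $(0,1]$ and satisfies $s_{\min}(G(\lambda))^2\lesssim1-\vartheta$. Put $\zeta=|1-\lambda^L\vartheta|\le2$. Then $1-\vartheta\le\zeta$ and $|1-\lambda^L|\le2\zeta$. The $L$th root of unity $\omega$ nearest to $\lambda$ satisfies $|\lambda-\omega|\le|1-\lambda^L|$, so
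$$\gamma_L\lesssim s_{\min}(G(\lambda))+|\lambda-\omega|\lesssim\sqrt\zeta.$$
Hence $\|(\chi^\circ)^{-1}\|\lesssim\gamma_L^{-2}$ on the circle. The nonsingular homotopy $a^\circ(I-t\lambda^LE)$, $0\le t\le1$, shows that $\det\chi^\circ$ has winding number zero.

If $\gamma_L^2$ exceeds a large multiple of $r^{k/2}$, the segment from $\chi^\circ$ to $\chi_\infty$ is also nonsingular on the circle. By the argument principle, $\det\chi_\infty$ has no zero in the closed disc. For fixed windows, the ergodic theorem and $\Phi\succ0$ give $(\hat a,\hat b)\to(a,b)$ almost surely as $N\to\infty$. Stability is an open condition, so part 2 follows after replacing $r$ by $r^{1/4}$.

3) If $G(1)$ loses rank, part 1 applies for every $L$. Otherwise, the finitely many zeros $\omega_i$ of $G$ on the circle all differ from $1$. By Dirichlet's simultaneous approximation theorem, infinitely many $L$ satisfy
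$$|\omega_i^{L-1}-1|\le|\omega_i-1|/2\qquad\text{for all }i.$$
For these $L$ and every $\omega$ with $\omega^L=1$,
$$L|\omega-\omega_i|\ge|1-\omega_i^L|\ge|\omega_i-1|/2.$$
The zeros of $\det(G^*G)$ have finite order, so $\gamma_L$ is bounded below by a constant times a fixed negative power of $L$. Part 2 applies with $T_p=L$ for every sufficiently large such $L$. ∎

**Example 3.** Let $G=\lambda(1+\lambda)$, which has a zero at $-1$. Then $\gamma_L=0$ for even $L$, and $\gamma_L=2\sin(\pi/(2L))$ for odd $L$. Fix any $\sigma>0$ and take $T_p=L$ sufficiently large. Almost surely, for long records, the observer is stable if and only if $L$ is odd.

## V. Conclusions

For stable plants and stationary Gaussian records, noise can stabilize the data-driven inverse and disturbance observer of [1] without any change to the algorithm. In the absence of zeros on the unit circle, and for small noise and sufficiently long windows and records, the matrix (4) locates the unstable poles. For a non-minimum-phase plant, the critical noise level has the order of the least error of a stable delayed inverse. We have not determined the small-noise threshold for plants with zeros on the circle, or treated unstable plants and records collected in closed loop.
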